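\documentclass[review]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{example}{Example}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\mdeg}{mdeg}
\DeclareMathOperator{\rdeg}{rdeg}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\begin{frontmatter}

\title{Rational degree and multiplicative degree polynomially bound query complexity: implications for sparse M\"obius transforms and Dempster-Shafer Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A real function without zeros on a finite lattice has two M\"obius transforms, one additive and one multiplicative. In Dempster-Shafer Theory (DST), they give the masses and the weights of a body of evidence. We determine what happens when both are simple. Suppose that a real function without zeros on $\{0,1\}^n$ is a quotient of two polynomials of degree at most $d$, and that its multiplicative transform is trivial on all sets of more than $d$ elements. We prove that it has a decision tree of depth $d^{O(1)}$. This extends the Nisan--Szegedy theorem to functions with any number of values, of any sizes and signs. Next, take two real functions without zeros on a finite lattice with $n$ meet-irreducible elements. Let $N$ count the nonzero values of their additive transforms and the elements on which their multiplicative transforms differ. We show that their quotient has an image partition with $(n+1)^{\operatorname{polylog}N}$ parts, and that no bound polynomial in $n$ and $N$ holds. On a powerset, this gives exact conversions between masses and weights, and between changes of masses and changes of weights, in $(n+1)^{\operatorname{polylog}N}$ arithmetic operations. Negative masses are allowed, in which case the number of focal points can be exponential in $N$. The exponents that we obtain are large.
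\end{abstract}

\end{frontmatter}

\section{\textbf{Introduction}}

In Dempster-Shafer Theory (DST) \cite{shafer}, evidence about a variable with values in a finite set $\Omega$ can be stored in two ways. The \textit{mass function} writes the commonality function as a sum. The \textit{weight function} of the conjunctive decomposition \cite{smets} writes it as a product, which is the form required by the Cautious rule \cite{denoeux}. Both are M\"obius transforms \cite{rota}, and often only a few of their $2^{|\Omega|}$ values are nontrivial.

Passing from one to the other is expensive. The Fast M\"obius Transform \cite{kennes} visits the whole powerset. Chaveroche, Davoine and Cherfaoui \cite{cdc} showed that it is enough to visit the \textit{focal points}, i.e.\ the joins of support elements. Their theory covers real functions of any sign. This generality is needed in DST itself, since they observe that editing one weight can create a negative mass. They use three compact descriptions of a function: the support of its additive transform, the support of its multiplicative transform, and an \textit{image partition} of its domain into order-convex parts on which it is constant. Their aim is a cost that follows the amount of information in the function. However, they relate these descriptions only through join-closures, which can be exponentially larger than all three (Example \ref{ex:list}). This leaves a basic question: \textit{what does a function look like if both of its M\"obius transforms are small?}

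For functions with two values, the two transforms carry the same information and the answer is known. Nisan and Szegedy \cite{ns} proved that the decision tree depth of a Boolean function is polynomial in its degree. Kothari, Kovacs-Deak, Wang and Yang \cite{kkwy} recently replaced degree by rational degree. Knop, Lovett, McGuire and Yuan \cite{klmy} proved the analogue for the size of the support. Their extension to functions with $s$ values loses a factor $s^4$, and some loss is unavoidable when only the additive transform is used, as a linear function shows. A commonality function can take far too many values for such bounds to apply. Additive and multiplicative interactions have also long been compared in statistics \cite{ds}, but we know of no polynomial bound that is independent of the range. Finally, algorithms that recover a sparse transform from evaluations \cite{kkn,ekpr} rely on a promise, such as the absence of cancellations or a prior bound on the support.

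This article answers the question. We prove that the decision tree depth of any real function without zeros is polynomially equivalent to the larger of its rational degree and its multiplicative degree (Theorem \ref{thm:degree}). We deduce that two small supports force a quasi-polynomial image partition, on any finite lattice (Theorem \ref{thm:partition}). On a powerset, a simple recursion then converts either transform into the other in a number of operations that is quasi-polynomial in the size of the input and the output (Theorem \ref{thm:algo}). All three results hold for a quotient of two functions. They therefore apply to two bodies of evidence whose decompositions are both huge but differ in few places. In particular, they give the effect of a change of masses on the weights, a direction that was set aside in \cite{cdc}.

Section \ref{sec:background} fixes the notation and states the known results that we use. Section \ref{sec:main} contains the general theorems, section \ref{sec:dst} applies them to DST, and section \ref{sec:conclusion} lists what remains open. Proofs are gathered in the appendix.

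\section{\textbf{Background of our method}}\label{sec:background}

\subsection{\textbf{The two M\"obius transforms}}

Let $(P,\leq)$ be a finite lattice and $\R^*=\R\setminus\{0\}$. For each $g:P\to\R^*$, there are unique functions $f:P\to\R$ and $h:P\to\R^*$ such that
\begin{equation}\label{eq:link}
\forall y\in P,\qquad g(y)=\sum_{s\leq y}f(s)=\prod_{s\leq y}h(s).
\end{equation}
They are the \textit{additive} and \textit{multiplicative transforms} of $g$. They are stored as lists indexed by $\supp(f)=\{s: f(s)\neq0\}$ and $\supp(h-1)$.

\begin{example}
In $(2^\Omega,\supseteq)$, the commonality function $q$ has the mass function $m$ as additive transform and $1/w$ as multiplicative transform, where $w$ is the conjunctive weight function. In $(2^\Omega,\subseteq)$, the same holds for the implicability function and the disjunctive weights.
\end{example}

\subsection{\textbf{Focal points and image partitions}}

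The following notions come from \cite{cdc}. The \textit{focal points} of $f$ are the joins of the nonempty subsets of $\supp(f)$. An \textit{image partition} of $g$ is a partition of $P$ such that $g$ is constant on each part, and each part contains every element lying between two of its elements.

\subsection{\textbf{Degrees, minors and decision trees}}

We identify the cube $\{0,1\}^n$ with the subsets of $[n]=\{1,\dots,n\}$. Then $f$ lists the coefficients of the multilinear polynomial equal to $g$. We write $x^B$ for the point $x$ with the variables in $B$ flipped, and $x^i$ for $x^{\{i\}}$. The edge $\{x,x^i\}$ is \textit{sensitive} if $g(x)\neq g(x^i)$. The \textit{oscillation} of a real function $u$ is $\osc u=\max u-\min u$.

\begin{definition}[\textit{Degrees}]
Let $g:\{0,1\}^n\to\R^*$. Its \textit{degree} is the largest size of a set in $\supp(f)$. Its \textit{multiplicative degree} $\mdeg g$ is the largest size of a set in $\supp(h-1)$, or $0$ if there is none. Its \textit{rational degree} $\rdeg g$ is the least $d$ such that $g=g_1/g_2$, where $g_1,g_2$ have degree at most $d$ and no zero on the cube.
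\end{definition}

Thus $\rdeg g\leq\deg g$, and $\mdeg g=\deg(\log g)$ when $g$ is positive. We write $D(g)$ for the least depth of a decision tree that queries variables and outputs $g(x)$.

Given a point $x$ and disjoint nonempty sets $B_1,\dots,B_k$, the function $I\mapsto g(x^{\bigcup_{j\in I}B_j})$ on $\{0,1\}^k$ is the \textit{minor} of $g$ spanned by these sets at $x$. Restrictions to subcubes are minors. To \textit{fix $H$ at $x$} is to pass to the subcube of points that agree with $x$ on $H$. For an integer $d\geq1$, let $\K_d$ be the class of positive functions, on cubes of any dimension, with $\rdeg g\leq d$ and $\mdeg g\leq d$. It is closed under minors.

\subsection{\textbf{Four known results}}

All implicit constants in this article are absolute.

\begin{property}[\textit{Markov's inequality on the cube} \cite{ns,fhkl}]\label{p:markov}
If $p$ is real of degree at most $d$ and $B_1,\dots,B_k$ are disjoint, then $\sum_j|p(x^{B_j})-p(x)|\leq 2d^2\osc p$ for every $x$.
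\end{property}

Indeed, flip each set that increases $p$ independently with probability $\tau$. The mean of $p$ is a polynomial of degree at most $d$ in $\tau\in[0,1]$, so its derivative at $0$ is at most $d^2\osc p$. The other sets are treated in the same way.

\begin{property}[\textit{Gotsman--Linial bound} \cite{openai}]\label{p:gl}
If $p$ is real of degree at most $d$ on $\{0,1\}^n$ and $x$ is uniform, the expected number of $i$ such that exactly one of $p(x)$, $p(x^i)$ is positive is at most $8d\sqrt n$.
\end{property}

This is the asymptotic form of a conjecture from \cite{gl}. Because \cite{openai} is a recent preprint, Appendix \ref{a:gl} recalls a proof, for which we claim no originality.

\begin{property}[\textit{Two-valued functions} {\cite[Theorem 4]{kkwy}}]\label{p:rdeg}
A function with values in $\{0,1\}$ that is a quotient of polynomials of degree at most $d$, with a denominator that has no zero on the cube, has a decision tree of depth at most $16d^4$.
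\end{property}

\begin{property}[\textit{Fractional hitting sets} {\cite[Lemma 3.2 and Claim 2.15]{klmy}}]\label{p:klmy}
Let $g$ be any nonconstant real function on $\{0,1\}^n$. Suppose that, for every $x$, at most $\mu$ pairwise disjoint sets $B\subseteq[n]\setminus x$ can satisfy $g(x\cup B)\neq g(x)$. Then some probability distribution on $[n]$ gives probability $\Omega(\mu^{-2})$ to every set $B$ with $g(B)\neq g(\emptyset)$.
\end{property}

\section{\textbf{Decision trees from the two M\"obius transforms}}\label{sec:main}

Section \ref{s:intuition} outlines the argument. Sections \ref{s:edges} and \ref{s:cert} give its two halves, and section \ref{s:degree} combines them. Section \ref{s:partition} passes from degrees to supports. Sections \ref{s:discussion} and \ref{s:practice} discuss sharpness and computation.

\subsection{\textbf{Problem statement and intuition}}\label{s:intuition}

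Neither degree controls $D(g)$ alone. The function $1+\sum_i x_i$ has degree $1$, the function $2^{\sum_i x_i}$ has multiplicative degree $1$, and both need $n$ queries. We must show that the additive and multiplicative structures conflict unless $g$ is a shallow tree.

The conflict comes from a count. If $g$ and $L=\log g$ have degree $d$, the $\nu^2$ functions $g^aL^b$ with $0\leq a,b<\nu$ have degree less than $k=2\nu d$. Hence a $k$-fold difference of $e^{zL}$, seen as a function of $z$, has $\nu^2$ zeros. One expects each difference along a sensitive direction to add only a bounded number of zeros, which is a contradiction when $\nu$ is a large multiple of $d$. This is the auxiliary function method of transcendence theory; see also \cite{bp}.

Two difficulties arise. First, the gaps $L(x^i)-L(x)$ may lie on arbitrarily distant scales, so that absolute error bounds are useless. We replace them with relative bounds, which hold at a typical point. Second, a function may have many sensitive edges at one point and few at a typical point. Here we use arithmetic. However close to $1$ a real number $\rho\neq1$ may be, it is far from $1$ for some absolute value. We show that each absolute value of $g$ is determined, exactly or nearly, by few variables. This lets us turn sensitivity at one point into sensitivity on a whole subcube.

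\subsection{\textbf{Most edges are not sensitive}}\label{s:edges}

The first lemma says that a rational function of low degree rarely changes by much in proportion to its own value. Estimates of this kind, with constants exponential in the degree, are used by Kane \cite{kane} to study sign changes. We go in the opposite direction and deduce the estimate from Property \ref{p:gl}.

\begin{lemma}[\textit{Relative stability}]\label{l:stable}
Let $u$ be a quotient of two real polynomials of degree at most $d$ on $\{0,1\}^n$, with a denominator that has no zero. Let $0<\eta\leq1$. For a uniform point $x$ and an independent uniform set $S$ of size $s$,
\[
\Pr\big[\,|u(x^S)-u(x)|>\eta\,|u(x)|\,\big]=O\big(d\,\eta^{-1}(s/n)^{1/4}\big).
\]
\end{lemma}
\begin{proof} See Appendix \ref{a:stable}. \end{proof}

This makes the count of zeros rigorous.

\begin{lemma}[\textit{Few sensitive edges}]\label{l:edges}
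There is $A=O(d^{38})$ such that, if $g\in\K_d$ has at least $A$ variables, at most $1/8$ of the edges of its cube are sensitive.
\end{lemma}
\begin{proof} See Appendix \ref{a:edges}. \end{proof}

\subsection{\textbf{Certificates for absolute values}}\label{s:cert}

We now pass from typical points to all points, one scale at a time.

\begin{definition}[\textit{Tame function}]
Let $g\in\K_d$. A real function $u$ on the same cube is \textit{tame} if $g(x)=g(y)$ implies $u(x)=u(y)$, and if $u=R/T$, where $R,T$ are real polynomials of degree at most $2d$ and $1\leq T\leq4$ on the cube.
\end{definition}

Tameness is preserved by passing to a minor, by adding a constant and by changing sign.

\begin{lemma}[\textit{Flattening}]\label{l:flat}
Let $u$ be tame. For every $x$, there is a set $H$ of $O(d^{94})$ variables such that $|u-u(x)|\leq\frac14\osc u$ once $H$ is fixed at $x$. In particular, the oscillation is at least halved.
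\end{lemma}
\begin{proof} See Appendix \ref{a:flat}. \end{proof}

Flattening alone could need arbitrarily many repetitions. For the absolute values of $g$, the number of variables can be bounded whatever the initial oscillation.

\begin{lemma}[\textit{Certificates}]\label{l:cert}
Let $g=g_1/g_2\in\K_d$, with $g_1,g_2$ of degree at most $d$, and let $E\subseteq\R$ be a field containing their values. Let $|\cdot|_*$ be an absolute value on $E$ that is either non-archimedean or equal to $|\sigma(\cdot)|$ for an embedding $\sigma:E\to\mathbb C$. For every $x$, one can fix $O(d^{96})$ variables at $x$ so that $\log|g|_*$ becomes constant in the first case, and has oscillation at most $2^{-d-2}$ in the second.
\end{lemma}
\begin{proof} See Appendix \ref{a:cert}. \end{proof}

\subsection{\textbf{The degree theorem}}\label{s:degree}

Call \textit{leading sets} of a nonconstant function $g$ the sets of largest size in $\supp(h-1)$.

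\begin{lemma}[\textit{Few disjoint leading sets}]\label{l:leading}
A family of pairwise disjoint leading sets of a function in $\K_d$ has $O(d^{134})$ members.
\end{lemma}
\begin{proof} See Appendix \ref{a:leading}. \end{proof}

\begin{theorem}[\textit{Two degrees determine the query complexity}]\label{thm:degree}
For every $g:\{0,1\}^n\to\R^*$, with $d=\max(\rdeg g,\mdeg g)$, we have
\[
d\;\leq\; D(g)\;=\;O(d^{136}).
\]
In particular, the decision tree depth of a positive function is polynomial in its degree and the degree of its logarithm.
\end{theorem}
\begin{proof}
The indicator of a leaf of an optimal tree is a polynomial with integer coefficients and degree at most $D(g)$. Writing $g$ as a sum, and then as a product, over the leaves gives $d\leq D(g)$.

For the upper bound, we may assume $d\geq1$. First let $g$ be positive. We follow the scheme of Nisan and Smolensky \cite{bdw}. Query all variables in a maximal family of disjoint leading sets. By Lemma \ref{l:leading}, this takes $O(d^{135})$ queries. Every leading set is met, so the multiplicative degree of the restriction is smaller. After at most $d$ rounds, $g$ is constant.

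In general, apply this to $g^2\in\K_{2d}$. On each leaf, $g$ takes values in $\{-c,c\}$ for some $c>0$, and Property \ref{p:rdeg} applies to $(1+g/c)/2$.
\end{proof}

For a Boolean function $\varphi$, the function $g=1+\varphi$ satisfies $\log g=\varphi\log 2$. So Theorem \ref{thm:degree} contains the polynomial relation of \cite{ns}.

\subsection{\textbf{Image partitions from supports}}\label{s:partition}

We return to a finite lattice $P$ and drop every assumption on degrees. Let $g_1,g_2:P\to\R^*$ have additive transforms $f_1,f_2$ and multiplicative transforms $h_1,h_2$. Then $g=g_1/g_2$ has multiplicative transform $h=h_1/h_2$. Put
\begin{equation}\label{eq:N}
N=|\supp(f_1)|+|\supp(f_2)|+|\supp(h-1)|.
\end{equation}
The choice $g_2=1$ gives a single function, as in Eq.~\ref{eq:link}.

\begin{theorem}[\textit{Small supports force a small image partition}]\label{thm:partition}
Let $a_1,\dots,a_n$ be the meet-irreducible elements of $P$. The value $g(y)$ is computed by a decision tree that asks questions of the form ``$y\leq a_i$?'' and receives at most $t=O(\log^{273}N)$ positive answers on each path. Consequently, $g$ has an image partition with at most $(n+1)^t$ parts, each of which has a maximum.
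\end{theorem}
\begin{proof} See Appendix \ref{a:sparse}. \end{proof}

In \cite{cdc}, an image partition is used to locate the support of $f$. Theorem \ref{thm:partition} goes the other way, and bounds the number of parts.

\subsection{\textbf{Discussions}}\label{s:discussion}

We have not optimized the exponents. The next example shows that the exponent in Theorem \ref{thm:degree} is at least $2$, and that the number of parts in Theorem \ref{thm:partition} cannot be polynomial.

\begin{example}\label{ex:product}
Take $n=d^2$ variables and $g=\prod_{j=1}^d\big(1+\sum_{i=1}^d c_{ij}x_{ij}\big)$, with positive and algebraically independent $c_{ij}$. Both degrees are at most $d$. With $g_2=1$, we have $N\leq(d+1)^d+1+d2^d=2^{O(d\log d)}$. The $2^{d^2}$ values of $g$ are distinct. Hence $D(g)=d^2$, and the only image partition has $2^{d^2}$ parts.
\end{example}

In Theorem \ref{thm:partition}, image partitions cannot be replaced by focal points.

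\begin{example}\label{ex:list}
Let $g=1+\sum_{j=1}^k x_1\cdots x_{j-1}(1-x_j)\,y_j$. Its values are $1$ and $2$, so $\log g=(g-1)\log 2$ and $N=4k+2$. It has a decision tree with $2k+1$ leaves. Yet it has at least $2^k$ focal points, since a union of support elements can contain exactly any prescribed subset of the variables $y_j$.
\end{example}

Theorem \ref{thm:partition} also gives a version of the log-rank theorem of \cite{klmy} with no restriction on the range.

\begin{corollary}[\textit{AND-functions with arbitrary range}]
Let $g$ be positive on $\{0,1\}^n$, and let $r$ be the sum of the ranks of the matrices $(g(x\cap y))_{x,y}$ and $(\log g(x\cap y))_{x,y}$. The deterministic communication complexity of $g(x\cap y)$ is at least $\log_2r-1$ and at most $O(\log^{273}(r+1)\log(n+1))$.
\end{corollary}
\begin{proof}
A protocol with $c$ bits bounds both ranks by $2^c$. Conversely, the two ranks are $|\supp(f)|$ and $|\supp(h-1)|$. As in \cite{klmy}, the players simulate the tree of Theorem \ref{thm:partition}, whose positive answers are the variables equal to $0$. They find the next such variable by binary search, at two bits per test.
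\end{proof}

\subsection{\textbf{From theory to practice}}\label{s:practice}

The algorithm uses none of the above machinery. On a cube, setting $x_i=0$ in a transform deletes the sets containing $i$. Setting $x_i=1$ merges the entries of $S$ and $S\cup\{i\}$, by addition or multiplication. Conversely, if superscripts denote the transforms of these two restrictions, then for $i\notin S$,
\begin{equation}\label{eq:merge}
\begin{aligned}
f(S)&=f^0(S), & f(S\cup\{i\})&=f^1(S)-f^0(S),\\
h(S)&=h^0(S), & h(S\cup\{i\})&=h^1(S)/h^0(S).
\end{aligned}
\end{equation}
It only remains to choose $i$.

\paragraph{\textbf{From $f_1,f_2$ to $h$}} Call a pair of sets $\{S,T\}$ \textit{active} if $f_1(S)f_2(T)\neq f_1(T)f_2(S)$. If no pair is active, return the single entry $h(\emptyset)=f_1(\emptyset)/f_2(\emptyset)$. Otherwise, choose a variable that lies in $S\cup T$ for the largest number of active pairs, solve both restrictions, and apply Eq.~\ref{eq:merge}.

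\paragraph{\textbf{From $f_2,h$ to $f_1$}} If $\supp(h-1)$ contains no nonempty set, return $h(\emptyset)f_2$. Otherwise, choose a variable that lies in the largest number of sets of $\supp(h-1)$, solve both restrictions, and apply Eq.~\ref{eq:merge}.

\begin{theorem}[\textit{Conversions}]\label{thm:algo}
Let $g_1,g_2:\{0,1\}^n\to\R^*$, and let $N$ be as in Eq.~\ref{eq:N}. Both procedures are exact and use $(n+1)^{O(\log^{273}N)}$ operations, each arithmetic operation or equality test on real numbers counting as one. Neither needs a bound on $N$ in advance.
\end{theorem}
\begin{proof} See Appendix \ref{a:sparse}. \end{proof}

\section{\textbf{Implications for Dempster-Shafer Theory}}\label{sec:dst}

Complementation identifies $(2^\Omega,\supseteq)$ with a cube of dimension $n=|\Omega|$. We call \textit{signed mass function} a real function on $2^\Omega$ with total $1$ whose commonality function has no zero. This includes every mass function with $m(\Omega)>0$, and everything obtained from one by editing weights, to nonzero values, and renormalizing. We state the conjunctive case. The disjunctive case follows by duality, and the generalized decomposition of \cite{cdc} by replacing $\Omega$ with the largest focal set.

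\subsection{\textbf{Passing between masses and weights}}

\begin{corollary}
Let $m$ be a signed mass function with weights $w$, and let $N=|\supp(m)|+|\supp(w-1)|+1$. Its commonality function has an image partition with $(n+1)^{\operatorname{polylog}N}$ parts, and each of $m$ and $w$ can be computed from the other in $(n+1)^{\operatorname{polylog}N}$ operations.
\end{corollary}
\begin{proof}
Apply Theorems \ref{thm:partition} and \ref{thm:algo} with $g_1=q$ and $g_2=1$.
\end{proof}

Example \ref{ex:list} defines a signed mass function on which any method that lists the focal points takes time exponential in $N$.

\subsection{\textbf{Editing and comparing decompositions}}

The formulas of \cite{cdc} propagate the change of one weight to the masses. Our result handles any number of simultaneous changes, in both directions. Its cost depends neither on the size of the two decompositions nor on intermediate mass functions.

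\begin{corollary}
Let $m,m'$ be signed mass functions whose weights $w,w'$ differ on $k$ sets, and let $N=|\supp(m)|+|\supp(m')|+k$. In $(n+1)^{\operatorname{polylog}N}$ operations, one can
\begin{enumerate}
\item compute $m'$ from $m$, these $k$ sets and the ratios $w'/w$ on them;
\item find these $k$ sets and the ratios $w'/w$ from $m$ and $m'$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:algo} with $g_1=q'$ and $g_2=q$, so that $h=w/w'$.
\end{proof}

\begin{example}
Consider the following edit from \cite{cdc}, with $\Omega=\{a,b,c\}$. The masses $0.1$, $0.1$, $0.2$, $0.6$ on $\Omega$, $\{a,b\}$, $\{b,c\}$, $\{a\}$ become the masses $0.2$, $0.4$, $0.6$, $-0.2$ on $\Omega$, $\{b,c\}$, $\{a\}$, $\{b\}$. The quotient $q'(y)/q(y)$ is decided by one question: it is $2$ if $c\in y$ and $1$ otherwise. Eq.~\ref{eq:merge} then gives $w'/w=1/2$ on $\Omega$, $2$ on $\{a,b\}$ and $1$ elsewhere, without computing $w$ or $w'$.
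\end{example}

\section{\textbf{Conclusions and Perspectives}}\label{sec:conclusion}

Up to polynomial changes in the parameter, the real functions without zeros that have low rational degree and low multiplicative degree are exactly the shallow decision trees. For supports in place of degrees, this yields quasi-polynomial image partitions and conversions, for masses of any sign.

Three questions remain. The best exponent in Theorem \ref{thm:degree} lies between $2$ and $136$, and our bounds are too large to predict running times in practice. We do not know whether the conversions can be done in a number of operations polynomial in $n$ and $N$; by Example \ref{ex:product}, such an algorithm could not list an image partition. Finally, Lemma \ref{l:edges} uses a real logarithm, and our proof does not cover complex values.

\begin{appendices}
\section{Proofs}

\subsection{\textbf{Lemma \ref{l:stable}}}\label{a:stable}

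\begin{proof}
We may assume $d,s\geq1$. Consider first $s=1$ and a polynomial $p$ of degree at most $d$. Put $\varepsilon=\eta/12$. For $i\notin U$, define
\[
\Phi_{U,i}(x)=\sum_{T\subseteq U}\Big[\big(p(x^{T\cup\{i\}})-p(x^T)\big)^2-\varepsilon^2\big(p(x^{T\cup\{i\}})^2+p(x^T)^2\big)\Big].
\]
This polynomial has degree at most $2d$. Let $\alpha_j$ be the probability that $\Phi_{U,i}(x)>0$, for uniform $x$, $i$ and $U\not\ni i$ with $|U|=j$.

For $l\notin U\cup\{i\}$, we have $\Phi_{U\cup\{l\},i}(x)=\Phi_{U,i}(x)+\Phi_{U,i}(x^l)$, which is positive when both terms are. So Property \ref{p:gl} gives, for $j+1\leq n/2$,
\[
\alpha_{j+1}\geq\alpha_j-\frac{16d\sqrt n}{n-j-1}\geq\alpha_j-\frac{32d}{\sqrt n}.
\]
On the other hand, take a subcube whose set of free variables $W$ has size $k$. By Parseval's identity, the sum of the squared differences of $p$ along its edges is at most $2d$ times the sum of $p^2$ over its points. Hence at most $2d/\varepsilon^2$ indices $i\in W$ satisfy $\Phi_{W\setminus\{i\},i}>0$ there, and $\alpha_{k-1}\leq2d/(\varepsilon^2k)$. Taking $k=\lceil n^{1/4}/\varepsilon\rceil$, we get
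\[
\alpha_0\leq\frac{2d}{\varepsilon^2k}+\frac{32kd}{\sqrt n}=O\big(d\,\eta^{-1}n^{-1/4}\big).
\]
If this $k$ exceeds $n/2$, the last bound holds trivially.

When $\Phi_{\emptyset,i}(x)\leq0$, we have $|p(x^i)-p(x)|\leq\varepsilon(|p(x)|+|p(x^i)|)$, and so $|p(x^i)-p(x)|\leq\frac\eta4|p(x)|$. If this holds for the numerator and the denominator of $u$, then $|u(x^i)-u(x)|\leq\eta|u(x)|$. This settles $s=1$.

For general $s$, apply this case to the minor spanned by $\lfloor n/s\rfloor$ random disjoint sets of size $s$ at a uniform point. A uniform point and a uniform direction of that minor are distributed as $(x,S)$.
\end{proof}

\subsection{\textbf{Lemma \ref{l:edges}}}\label{a:edges}

\begin{proof}
Write $g=g_1/g_2$ with $g_1,g_2$ of degree at most $d$, and put $L=\log g$ and $\gamma_i(x)=L(x^i)-L(x)$. Let
\[
\nu=16d,\qquad k=2\nu d,\qquad J=\nu^2=8k,\qquad s=C_1k^{12},\qquad A=C_2\,s\,k^5d^4,
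\]
where the integer $C_1$, and then $C_2$, are large constants. Suppose that $n\geq A$ and that more than $1/8$ of the edges are sensitive.

\textit{Step 1: a subcube with nearly constant gaps.} Choose a uniform point $x_0$ and a uniform set $W$ of $16ks$ variables. Let $\mathcal C=\{x_0^S:S\subseteq W\}$ and $\lambda_i=|\gamma_i(x_0)|$. Call $i\in W$ \textit{good} if $0<\lambda_i\leq1/(40\nu)$ and if
\begin{equation}\label{eq:gap}
\lambda_i/2\leq|\gamma_i(x)|\leq2\lambda_i
\end{equation}
holds for all but a fraction $1/(3k)$ of the points $x\in\mathcal C$.

Take $i$ uniform in $W$. Then $\lambda_i>0$ with probability more than $1/8$. By Lemma \ref{l:stable} for $g$, with $\eta=1/(80\nu)$, the probability that $\lambda_i>1/(40\nu)$ is $O(d^2n^{-1/4})$. Next, $|\gamma_i|$ does not depend on $x_i$. For a uniform $S\subseteq W$, the set $S\setminus\{i\}$ is uniform in $[n]\setminus\{i\}$ given $i$ and its size. So Lemma \ref{l:stable} for $\gamma_i$ shows that Eq.~\ref{eq:gap} fails at $x_0^S$ with probability $O(d(ks/n)^{1/4})$. Therefore the last condition in the definition of goodness fails with probability $O(kd(ks/n)^{1/4})$.

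For large $C_2$, the variable $i$ is thus good with probability at least $1/16$. Fix $x_0$ and $W$ with at least $ks$ good variables. Sort $ks$ of them by increasing $\lambda_i$ and cut them into consecutive groups $W_1,\dots,W_k$ of size $s$.

\textit{Step 2: the auxiliary function.} Let $z_0,\dots,z_{J-1}$ list each of $0,\dots,\nu-1$ exactly $\nu$ times, and put $e_j(z)=\prod_{l<j}(z-z_l)$. The algebra $\R[z]/(e_J)$ has the basis $e_0,\dots,e_{J-1}$. An entire function that is real on $\R$ has a class in this algebra, given by Hermite interpolation, and taking classes respects products. Let $G_U(x)$ be the class of
\[
z\longmapsto\sum_{S\subseteq U}(-1)^{|U\setminus S|}\,g_2(x^S)^\nu\,e^{z(L(x^S)-L(x))}.
\]
If $Z$ denotes multiplication by $z$, then for $i\notin U$,
\begin{equation}\label{eq:rec}
G_{U\cup\{i\}}(x)=e^{\gamma_i(x)Z}G_U(x^i)-G_U(x).
\end{equation}
The coordinates of $G_U(x)$ are fixed linear combinations of the derivatives of order $b$ at $z=a$, for $0\leq a,b<\nu$. These derivatives are
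\[
\frac{g_2(x)^a}{g_1(x)^a}\sum_{S\subseteq U}(-1)^{|U\setminus S|}\,g_1(x^S)^a\,g_2(x^S)^{\nu-a}\,\big(L(x^S)-L(x)\big)^b .
\]
Two facts follow. First, each coordinate is a polynomial in $x$ of degree at most $3\nu d$, divided by $g_1(x)^\nu$. Second, for fixed $x$, the sum is a difference of order $|U|$ of a polynomial of degree at most $(2\nu-1)d<k$. Hence
\begin{equation}\label{eq:vanish}
G_U(x)=0\qquad\text{whenever }|U|=k.
\end{equation}

\textit{Step 3: choice of the directions.} Choose $x\in\mathcal C$ and $i_t\in W_t$, for $1\leq t\leq k$, uniformly and independently. Let $U_t=\{i_1,\dots,i_t\}$. With probability at least $2/3$, Eq.~\ref{eq:gap} holds for every $i_t$.

For each $t$, condition on $U_{t-1}$ and on the coordinates of $x$ outside $W_t$. Apply Lemma \ref{l:stable}, on the cube with variables $W_t$, to the $J$ coordinates of $G_{U_{t-1}}$. Except with probability $O(k^2s^{-1/4})$, we get
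\begin{equation}\label{eq:coord}
\big|G_{U_{t-1}}(x^{i_t})_j-G_{U_{t-1}}(x)_j\big|\leq10^{-3}\big|G_{U_{t-1}}(x)_j\big|\qquad(0\leq j<J).
\end{equation}
For large $C_1$, these $k$ failure probabilities add up to at most $1/3$. So we can fix $x,i_1,\dots,i_k$ satisfying Eq.~\ref{eq:gap} and Eq.~\ref{eq:coord} for all $t$.

\textit{Step 4: the differences do not vanish.} For $G=\sum_jG_je_j\neq0$ and $r>0$, let
\[
\|G\|_r=\max_j|G_j|r^j,\qquad\beta_r(G)=\|G\|_{2r}/\|G\|_r .
\]
Since $\log\|G\|_r$ is convex in $\log r$, the ratio $\beta_r(G)$ is nondecreasing in $r$. We have $(ZG)_j=G_{j-1}+z_jG_j$, with $G_{-1}=0$. So, for $r\geq2\nu$, the operator $Z$ has norm at most $3r/2$ for $\|\cdot\|_r$. If moreover $\beta_r(G)<2^{J-1}$, the maximum defining $\|G\|_r$ is attained at some $j<J-1$. Looking at coordinate $j+1$ then gives
\begin{equation}\label{eq:lower}
\|ZG\|_r\geq(r-\nu)\|G\|_r\geq\tfrac r2\|G\|_r .
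\end{equation}

Put $r_t=1/(20\lambda_{i_t})$, so that $r_1\geq\dots\geq r_k\geq2\nu$. We claim that $G_{U_t}(x)\neq0$ and $\beta_{r_t}(G_{U_t}(x))\leq2^{8t}$. The induction starts from $G_\emptyset(x)=g_2(x)^\nu e_0$, whose ratio is $1$ at every radius.

At step $t$, write $G=G_{U_{t-1}}(x)$, $G'=G_{U_t}(x)$, $r=r_t$, $\gamma=\gamma_{i_t}(x)$ and $\tau=|\gamma|r$. By Eq.~\ref{eq:gap}, we have $1/40\leq\tau\leq1/10$. By monotonicity, $\beta_r(G)\leq2^{8(t-1)}<2^{J-1}$, so Eq.~\ref{eq:lower} applies. By Eq.~\ref{eq:rec} and Eq.~\ref{eq:coord},
\[
G'=(e^{\gamma Z}-1)G+e^{\gamma Z}F,\qquad\text{where }|F_j|\leq10^{-3}|G_j|\text{ for all }j.
\]
Using $e^y-1-y\leq y^2$ on $[0,1]$, we obtain
\begin{align*}
\|G'\|_r&\geq\big(\tfrac\tau2-\tfrac94\tau^2-10^{-3}e^{0.15}\big)\|G\|_r\geq2^{-8}\|G\|_r,\\
\|G'\|_{2r}&\leq\big(e^{0.3}-1+10^{-3}e^{0.3}\big)\|G\|_{2r}\leq\|G\|_{2r}.
\end{align*}
This proves the claim. For $t=k$, it contradicts Eq.~\ref{eq:vanish}.
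\end{proof}

\subsection{\textbf{Lemma \ref{l:flat}}}\label{a:flat}

\begin{proof}
Let $\Delta=\osc u$, which we may assume positive. After subtracting a constant, $|u|\leq\Delta$, so $u=R/T$ with $|R|\leq4\Delta$. Define
\[
V_i(y)=R(y^i)T(y)-R(y)T(y^i)=T(y)T(y^i)\big(u(y^i)-u(y)\big).
\]
This polynomial has degree at most $4d$. It also equals $(R(y^i)-R(y))T(y)-R(y)(T(y^i)-T(y))$. So Property \ref{p:markov} gives, for every $y$,
\begin{equation}\label{eq:l1}
\sum_i|u(y^i)-u(y)|\leq\sum_i|V_i(y)|=O(d^2\Delta).
\end{equation}
The same bound holds in every minor.

We claim that if $u(x^B)\geq u(x)+\Delta/4$, then some $B'\subseteq B$ of size $O(d^{92})$ satisfies $u(x^{B'})\geq u(x)+\Delta/8$. Choose $B'\subseteq B$ to maximize
\[
u(x^{B'})+\tfrac\Delta8(1+|B'|)^{-1/4},
\]
and put $y=x^{B'}$ and $k=|B'|$. Comparison with $B$ gives $u(y)\geq u(x)+\Delta/8$, so $k\geq1$. Comparison with $B'\setminus\{i\}$ gives, for every $i\in B'$,
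\[
|V_i(y)|\geq u(y)-u(y^i)\geq\lambda:=\tfrac{\Delta}{32}(k+1)^{-5/4}.
\]
It remains to bound $k$.

Call $S\subseteq B'$ \textit{bad} if $V_i(y^S)=0$ for at least $k/2$ indices $i\in B'$. The empty set is not bad. Let $S_1,\dots,S_b$ be disjoint bad sets. Write $V=(V_i)_{i\in B'}$ and $Y_l=V(y^{S_l})-V(y)$. For each vector of signs $\xi$, the polynomial $\langle\xi,V\rangle$ is bounded by $O(d^2\Delta)$. By Property \ref{p:markov}, $\sum_l|\langle\xi,Y_l\rangle|=O(d^4\Delta)$. Hence $\|\sum_l\pm Y_l\|_1=O(d^4\Delta)$ for every choice of signs. Now let $b_i$ count the $l$ with $V_i(y^{S_l})=0$. For random signs, Khintchine's inequality gives
\[
\mathbb E\Big\|\sum_l\pm Y_l\Big\|_1\geq\frac{\lambda}{\sqrt2}\sum_i\sqrt{b_i}\geq\frac{\lambda}{\sqrt{2b}}\sum_ib_i\geq\frac{\lambda k\sqrt b}{2\sqrt2}.
\]
So $b\leq b_0$ for some positive integer $b_0=O(d^8\sqrt k)$.

Let $S\subseteq B'$ contain each element independently with probability $p=1/(2b_0)$. It is distributed as one class of a random colouring with $2b_0$ colours, so it is bad with probability at most $1/2$. If $V_i(y^S)\neq0$, the edge in direction $i$ at $y^S$ is sensitive for $g$, by tameness. Thus at least $k/4$ directions of $B'$ are sensitive at $y^S$ on average.

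We can generate $S$ by first choosing $X\subseteq B'$ with probability $2p$ for each element, and then a uniform subset of $X$. Sensitivity in direction $i$ depends only on $S\setminus\{i\}$, so it is independent of the event $i\in X$. Hence the expected number of sensitive directions in $X$ is at least $pk/2$. Given $X$, Lemma \ref{l:edges} for the subcube $\{y^S:S\subseteq X\}$ bounds this expectation by $A+|X|/8$. Therefore $pk/2\leq A+pk/4$. This gives $k\leq8Ab_0=O(d^{46}\sqrt k)$, and the claim follows.

The claim also holds for $-u$. Let $k_0=O(d^{92})$ be its size bound. Take a maximal family of disjoint sets $B$ with $|B|\leq k_0$ and $|u(x^B)-u(x)|\geq\Delta/8$, and let $H$ be their union. By Eq.~\ref{eq:l1} in the minor that they span, there are $O(d^2)$ of them. By the claim and maximality, no set disjoint from $H$ changes $u(x)$ by $\Delta/4$ or more.
\end{proof}

\subsection{\textbf{Lemma \ref{l:cert}}}\label{a:cert}

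\begin{proof}
Let $v=\log|g|_*$. Since $v(x)=\sum_{S\subseteq x}\log|h(S)|_*$, it has degree at most $d$, and it is tame with $T=1$. Put $c=0$ in the non-archimedean case and $c=(2d+1)\log2$ in the other. We first treat one well-chosen point and then lower the degree, a strategy borrowed from \cite{kkwy}.

\textit{Step 1: in any subcube, some fixing of $O(d^{95})$ variables leaves $\osc v\leq4c$.} Let $x_*$ maximize $|g_1g_2|_*$ on the subcube. We fix variables at $x_*$ in rounds.

Suppose that the oscillation $\Delta_t$ on the current subcube exceeds $4c$ at round $t$. Some point $y_t$ of it satisfies $|v(y_t)-v(x_*)|\geq\Delta_t/2$. Apply Lemma \ref{l:flat} at $y_t$ in the current subcube, obtaining a set $H_t$ of free variables. At all points of the current subcube that agree with $y_t$ on $H_t$, the difference $v-v(x_*)$ has one sign and absolute value at least $\Delta_t/4>c$. Let $B_t\subseteq H_t$ be the nonempty set on which $y_t$ and $x_*$ differ. Fix $H_t$ at $x_*$ and continue.

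If there are $4d+1$ rounds, then $2d+1$ of them have the same sign. Suppose that it is negative. Let $B$ be a nonempty union of the corresponding sets, and let $t$ be the first round used in it. The point $x_*^B$ lies in the subcube of round $t$ and agrees with $y_t$ on $H_t$. So $v(x_*^B)<v(x_*)-c$. Since $g_1^2=(g_1g_2)g$, we get
\[
|g_1^2(x_*^B)|_*<e^{-c}\,|g_1^2(x_*)|_* .
\]
But $g_1^2$ has degree at most $2d$, so $g_1^2(x_*)$ is a signed sum of these $2^{2d+1}-1$ values. This contradicts the triangle inequality, or the ultrametric inequality. If the sign is positive, use $g_2^2=(g_1g_2)/g$ instead. So there are at most $4d$ rounds.

\textit{Step 2: any point.} Use coordinates in $\{-1,1\}$. We construct subcubes $\mathcal C_0\supseteq\dots\supseteq\mathcal C_d$ containing $x$, and polynomials $p_t$ of degree at most $d-t$ with $|v-p_t|\leq\varepsilon_t$ on $\mathcal C_t$. We start with the whole cube, $p_0=v$ and $\varepsilon_0=0$.

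For $t<d$, apply Step 1 in $\mathcal C_t$. It fixes a set $H$ so that $p_t$ is within $2c+\varepsilon_t$ of a constant. By multilinearity, this remains true when the free variables range over $[-1,1]$. Let $\pi$ be the sum of the terms of $p_t$ of degree $d-t$ that avoid $H$. Along the line $\tau\mapsto\tau y$ in the free variables, $\pi(y)$ is the coefficient of $\tau^{d-t}$. Chebyshev's bound on leading coefficients gives $|\pi|\leq2^d(2c+\varepsilon_t)$.

Now obtain $\mathcal C_{t+1}$ by fixing $H$ at $x$ instead. The part of degree $d-t$ of the restricted polynomial is still $\pi$. So we can take $p_{t+1}=p_t-\pi$ on $\mathcal C_{t+1}$ and $\varepsilon_{t+1}=\varepsilon_t+2^d(2c+\varepsilon_t)$.

In total, we have fixed $O(d^{96})$ variables, $p_d$ is constant and $\varepsilon_d\leq2^{O(d^2)}c$. If $c=0$, we are done. Otherwise, $O(d^2)$ further applications of Lemma \ref{l:flat} at $x$ bring the oscillation below $2^{-d-2}$.
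\end{proof}

\subsection{\textbf{Lemma \ref{l:leading}}}\label{a:leading}

\begin{proof}
Write $g=g_1/g_2$ with $g_1,g_2$ of degree at most $d$, and let $E$ be the field generated by their values. Let $T_1,\dots,T_K$ be disjoint leading sets and $\rho_j=h(T_j)\neq1$. Since $T_j$ has maximal size, we have, for every $x$,
\begin{equation}\label{eq:leading}
\prod_{S\subseteq T_j}\Big(\frac{g(x^S)}{g(x)}\Big)^{(-1)^{|S|}}\in\{\rho_j,\rho_j^{-1}\}.
\end{equation}

Call $j$ \textit{large} if $|\rho_j|_*>1$ for some non-archimedean absolute value on $E$, or if $|\sigma\rho_j|>2$ for some embedding $\sigma:E\to\mathbb C$. Otherwise call it \textit{small}. A number $\rho$ that is not an algebraic integer satisfies $|\rho|_*>1$ for some non-archimedean absolute value on $\mathbb Q(\rho)$. As $E$ is finitely generated, non-archimedean absolute values and complex embeddings of its subfields extend to $E$. Hence, if $j$ is small, $\rho_j$ is an algebraic integer whose conjugates all have modulus at most $2$.

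\textit{Large indices.} For each large $j$, let $v_j=\log|g|_*$ for an absolute value that witnesses this. By Eq.~\ref{eq:leading} at $x=\emptyset$, some $B_j\subseteq T_j$ satisfies $|v_j(B_j)-v_j(\emptyset)|>0$ in the non-archimedean case, and $|v_j(B_j)-v_j(\emptyset)|>2^{-d}\log 2>2^{-d-1}$ in the other.

Pass to the minor spanned by the sets $B_j$ at $\emptyset$. Apply Lemma \ref{l:cert} to $v_j$ at the two points $\emptyset$ and $\{j\}$ of this minor, and let $H_j$ be the union of the two sets obtained. Then $|H_j|\leq M$ for some $M=O(d^{96})$. If there are $K_1$ large indices, Tur\'an's theorem gives a set $W$ of at least $K_1/(2M+1)$ of them such that $W\cap H_j\subseteq\{j\}$ for all $j\in W$.

For $j\in W$ and $y\subseteq W\setminus\{j\}$, the points $y$ and $y^j$ agree on $H_j$ with $\emptyset$ and $\{j\}$ respectively. So $v_j(y)\neq v_j(y^j)$, and therefore $g(y)\neq g(y^j)$. Every edge of the cube of subsets of $W$ is thus sensitive. By Lemma \ref{l:edges}, $|W|<A$, and $K_1=O(d^{134})$.

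\textit{Small indices.} For small $j$, the number $\rho_j-1$ is a nonzero algebraic integer. Its conjugates have modulus at most $3$, and their product has modulus at least $1$. So at least half of them have modulus at least $1/3$. Average over the embeddings of the number field generated by these $\rho_j$, and extend the best one to $E$. This gives one embedding $\sigma$ such that
\begin{equation}\label{eq:far}
|\sigma\rho_j-1|\geq1/3
\end{equation}
for at least half of the small indices.

By Lemma \ref{l:cert}, fixing $O(d^{96})$ variables leaves a subcube on which $|\sigma g|$ varies by a factor at most $2$. Let $K_2$ be the number of small indices that satisfy Eq.~\ref{eq:far} and whose set $T_j$ avoids the fixed variables. It suffices to prove $K_2=O(d^{97})$.

Let $x_*$ maximize $|\sigma g_2|$ on this subcube, and put $u=\sigma g/\sigma g(x_*)$ and $p=\sigma g_2/\sigma g_2(x_*)$. Then $p$ and $up$ are complex polynomials of degree at most $d$. On the subcube, $|p|\leq1$ and $|u|\leq2$. Let $\delta=2^{-d-4}$. Each of our $K_2$ sets $T_j$ contains a set $B_j$ with $|u(x_*^{B_j})-1|\geq\delta$. Otherwise, by Eq.~\ref{eq:leading}, $\sigma\rho_j$ would be a product of at most $2^d$ numbers within $2\delta$ of $1$. It would then be within $e^{1/8}-1<1/3$ of $1$.

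Pass to the minor spanned by these sets at $x_*$. Split its variables into $8d^2+1$ groups of size at least $\lfloor K_2/(8d^2+1)\rfloor$. If every group had a subset at which $\operatorname{Re}p\leq1/2$, Property \ref{p:markov} would give $(8d^2+1)/2\leq4d^2$, which is false. So $1/2<|p|\leq1$ on the whole cube of subsets of some group. On that cube, $\operatorname{Re}u$ and $\operatorname{Im}u$ are tame, with $T=4|p|^2$, and their oscillations are at most $4$.

Apply Lemma \ref{l:flat} at the base point $d+8$ times to each of them. This fixes $O(d^{95})$ variables and leaves $|u-1|<\delta$. But flipping any one variable of the group gives $|u-1|\geq\delta$, so all of them have been fixed. Hence $K_2=O(d^{97})$.
\end{proof}

\subsection{\textbf{Theorems \ref{thm:partition} and \ref{thm:algo}}}\label{a:sparse}

\begin{proof}
We first take $P=\{0,1\}^n$. Note that $N\geq2$. Fixing variables or identifying them only deletes or merges entries of the transforms, so it does not increase $N$.

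\textit{Step 1: from supports to degrees.} This reduction follows \cite{klmy}. Let $B_1,\dots,B_k\subseteq[n]\setminus x$ be disjoint, with $g(x\cup B_j)\neq g(x)$ for all $j$. In the minor that they span at $x$, the three supports contain at most $N$ sets. Keep each variable of this minor with probability $1/2$ and set the others to $0$. With probability more than $3/4$, no support element of size greater than $\log_2(4N)$ survives. With probability at least $1/2$, at least $k/2$ variables are kept.

When both events occur, the restriction has rational and multiplicative degrees at most $\log_2(4N)$. Any decision tree for it must query all its variables on the input $\emptyset$. By Theorem \ref{thm:degree}, $k=O(\log^{136}N)$.

By Property \ref{p:klmy}, there is therefore $\theta=\Omega(\log^{-272}N)$ with the following property. For every nonconstant restriction of $g$, some distribution on its variables gives probability at least $\theta$ to each set $B$ with $g(B)\neq g(\emptyset)$. We call such sets $B$ \textit{witnesses}.

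\textit{Step 2: the recursion trees.} Consider a node of the first procedure, and use the same letters for the restricted functions. No pair is active exactly when $g_1$ and $g_2$ are proportional, i.e.\ when $g$ is constant.

Otherwise, let $\{S,T\}$ be active. The vectors $(f_1(S),f_2(S))$ and $(f_1(T),f_2(T))$ cannot both be multiples of the nonzero vector $(f_1(\emptyset),f_2(\emptyset))$. So $S$ or $T$ is a monomial of the polynomial $f_2(\emptyset)g_1-f_1(\emptyset)g_2$. It contains a minimal monomial of this polynomial, which is a witness. By averaging, some variable lies in $S\cup T$ for a fraction at least $\theta$ of the active pairs, and hence so does the chosen variable.

Setting this variable to $0$ deletes these pairs. Setting it to $1$ does not increase the number of active pairs: by bilinearity, each active pair after merging is the image of an active pair before merging. There are at most $N^2$ active pairs at the root. So each path has at most $t=1+\lceil2\theta^{-1}\log N\rceil=O(\log^{273}N)$ answers equal to $0$.

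In the second procedure, each nonempty set of $\supp(h-1)$ contains a minimal such set, which is a witness. The same argument applies to the number of these sets.

A path has length at most $n$ and is determined by the positions of its zeros. So each tree has at most $(n+1)^t$ leaves. Every list attached to a node is a transform of a restriction, and has at most $N$ entries once trivial entries are removed. Each node thus costs $(nN)^{O(1)}$ operations, and correctness follows from Eq.~\ref{eq:merge}. This proves Theorem \ref{thm:algo}.

\textit{Step 3: any finite lattice.} For $s\in P$, let $\iota(s)=\{i:s\not\leq a_i\}$. For $x\subseteq[n]$, let $\kappa(x)=\bigwedge_{i\notin x}a_i$. Then $s\leq\kappa(x)$ if and only if $\iota(s)\subseteq x$. Moreover $\kappa(\iota(s))=s$, since each element is the meet of the meet-irreducible elements above it. Hence the transforms of $g_1\circ\kappa$ and $g_2\circ\kappa$ are those of $g_1$ and $g_2$, carried to the cube by the injection $\iota$. In particular, $N$ is unchanged.

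Run the tree for $g\circ\kappa$ on the input $\iota(y)$. It returns $g(y)$, and variable $i$ equals $0$ exactly when $y\leq a_i$. The elements reaching a given leaf form a set
\[
\{y:\ y\leq a_i\text{ for }i\in I,\quad y\not\leq a_j\text{ for }j\in I'\}.
\]
This set is order-convex and, if nonempty, has the maximum $\bigwedge_{i\in I}a_i$. This proves Theorem \ref{thm:partition}.
\end{proof}

\subsection{\textbf{Property \ref{p:gl}}}\label{a:gl}

\begin{proof}
The result is due to \cite{openai}. We may assume $d\leq\sqrt n$. Subtracting a small positive constant, we may also assume that $p$ has no zero. Let $I$ be the expectation to be bounded.

Let $F_k$ be the space of functions $\sqrt{|p|}\,a$ with $\deg a\leq k$, and let $\Pi_k$ be the orthogonal projection onto $F_k\cap F_{k-1}^\perp$, which has dimension $\binom nk$. Put $M=\sum_k(k-n/2)\Pi_k$. Let $\mu_j$ be $2^{-n}$ times the sum of $M(x,y)^2$ over the ordered pairs at Hamming distance $j$. Then $\sum_j\mu_j=n/4$.

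Multiplication $Z_i$ by $(-1)^{x_i}$ is symmetric and maps $F_k$ into $F_{k+1}$. So it is block tridiagonal: $Z_i=R+R_0+R^{\mathsf T}$, where $R$ raises the level by one and $R_0$ preserves it. Conjugating by $e^{\pm\mathrm i\pi M/2}$ and subtracting shows that $MZ_i-Z_iM=R-R^{\mathsf T}$ has norm at most $1$. Looking at row $x$, we get
\[
\sum_{y:\,y_i\neq x_i}M(x,y)^2\leq\tfrac14 .
\]
Thus $M(x,x^i)^2\leq1/4$ and $\sum_jj\mu_j\leq n/4$. It follows that $\sum_{j\geq2}\mu_j\leq\mu_0$, and so $\mu_1\geq n/4-2\mu_0$.

Let $H$ be multiplication by $H(x)=(-1)^{|x|}\operatorname{sgn}p(x)$. Parity is orthogonal to polynomials of degree less than $n$, so $\Pi_lH\Pi_k=0$ when $k+l+d<n$. The numbers $2^{-n}\|\Pi_lH\Pi_k\|_{\mathrm{HS}}^2$ form a distribution on pairs $(k,l)$ with binomial marginals. Under it, $X=k-n/2$ and $Y=n/2-l$ have the same law, and $X+d\geq Y$. With $\phi(a)=a|a|$, we have $(a-b)^2\leq2(\phi(a)-\phi(b))$ for $a\geq b$. Therefore
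\begin{align*}
2^{-n}\|MH+HM\|_{\mathrm{HS}}^2&=\mathbb E(X-Y)^2\leq\mathbb E(X+d-Y)^2\\
&\leq2\,\mathbb E\big[\phi(X+d)-\phi(X)\big]\leq4d\,\mathbb E|X|+2d^2\leq4d\sqrt n .
\end{align*}
So $2^{-n}\sum_{H(x)=H(y)}M(x,y)^2\leq d\sqrt n$. This sum includes the diagonal and the edges on which $p$ changes sign. If these edges contribute $\mu_1'$, then $\mu_0+\mu_1'\leq d\sqrt n$ and
\[
\frac n4-2\mu_0\leq\mu_1\leq\frac{n-I}{4}+\mu_1' .
\]
Hence $I\leq8\mu_0+4\mu_1'\leq8d\sqrt n$.
\end{proof}

\end{appendices}

\end{document}
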